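# The Complexity of Generalized Nash Equilibria with and without Consensus on Multipliers: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Generalized Nash Equilibrium Problems (GNEPs) usually assume a monotone game and force the agents' multipliers to agree. We determine how much of the first restriction is necessary and what the second one costs. Fix any game with polynomial costs that are convex in each agent's own decision. Play it over many periods, with arbitrary private convex quadratic costs and linear constraints. For every such game we classify three tasks: finding a variational GNE, finding any GNE under shared inequalities, and finding any GNE under shared equalities. Each task is solvable in polynomial time, or is CLS-hard but admits an approximation scheme, or is PPAD-hard at inverse-polynomial accuracy. Explicit conditions on the Jacobian decide which. Unless CLS is solvable in polynomial time, a GNE can be computed in polynomial time exactly when every strongly connected component of the game satisfies Rosen's weighted monotonicity, and a variational GNE exactly when the game itself is monotone. The three tasks already differ for multi-robot placement costs.

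## I. Introduction

Agents that share resources or safety requirements are modeled by Generalized Nash Equilibrium Problems (GNEPs). Rosen [2] proved that equilibria exist under convex shared constraints. He also showed that a gradient method finds one when the game becomes strictly monotone after a positive rescaling of the costs. Sixty years later, most convergence guarantees still rest on monotonicity or on a potential function.

Some assumption is unavoidable. General convex games are PPAD-complete [7]. Min-max problems are PPAD-hard with coupled constraints [8], [9] and, as was shown recently, without them [10], [11]. Stationary points of quadratic programs are CLS-hard [12]. There are also complexity boundaries for particular models, such as polymatrix games [13] and network Cournot competition [14]. These results do not say whether an arbitrary *given* interaction between agents is tractable. They leave room for many undiscovered tractable classes.

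Distributed methods such as [4], [5] add a second restriction. They drive the multipliers to consensus and therefore compute a variational GNE (v-GNE). Yin, Hong and Elia [1] showed that consensus can be dropped under shared equalities, and they posed shared inequalities as an open problem; see also [6]. The games in [1] are strongly monotone, so a v-GNE is easy to compute there too. This raises two questions. Does giving up consensus allow more games to be solved? And are shared inequalities intrinsically harder than shared equalities?

We answer both questions by classifying all polynomial interactions, in the spirit of Schaefer's dichotomy for satisfiability [15]. We know of no earlier classification of this kind for convex games, even without shared constraints. The contributions are:

1. We find the exact boundary of polynomial-time computation. It is monotonicity for v-GNEs and componentwise weighted monotonicity for GNEs. In this sense Rosen's sufficient condition is also necessary.
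2. We find the exact boundary of efficient approximation. It is different for v-GNEs, for GNEs under shared inequalities, and for GNEs under shared equalities. *Every* game beyond the boundary is PPAD-hard.
3. For the robot costs of [1], a GNE can always be computed in polynomial time. A v-GNE is PPAD-hard already for two robots, once their penalty parameters cross an explicit threshold.

The lower bounds start from hard problems of [9], [10], [12], and one case uses the imitation construction of [9]. The main work is to build these problems out of an arbitrary fixed game. Our approach is inspired by circuit synthesis with negative resistors [16]. Lemma 3(b) adapts the duality theory of diagonal stability [17], [18].

## II. Preliminaries

### A. Notations

We write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, and $\oplus$ for the direct sum of matrices. For a square matrix $W$, not necessarily symmetric, $W\succeq0$ means $\xi^\top W\xi\ge0$ for all $\xi$. All input data are rational. Constants hidden in $O(\cdot)$ depend only on the fixed game defined next.

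PPAD is the complexity class of Brouwer fixed points, and its subclass CLS captures gradient descent to high accuracy. Neither is believed to be solvable in polynomial time.

### B. Generalized Nash Equilibrium Problems (GNEPs)

Fix a *stage game* $\Gamma$ with $N$ agents. Agent $v$ chooses $z_v\in Z_v\subset\mathbb R^{n_v}$ and has cost $f_v(z)$ on $Z=\prod_v Z_v$.

**Assumption 1.** Each $Z_v$ is a rational polytope with nonempty interior. Each $f_v$ is a polynomial with rational coefficients that is convex in $z_v$ on $Z$.

This covers convex quadratic games and mixed extensions of finite games. Let $F=(\nabla_{z_v}f_v)_v$ be the pseudo-gradient. Let $J$ be its Jacobian, with blocks $J_{vu}=\partial F_v/\partial z_u$.

An *instance* consists of a horizon $T$, symmetric matrices $Q_v\succeq0$, vectors $q_v$, an accuracy $\varepsilon\in(0,1)$, and a nonempty polytope $K\subseteq Z^T$ given by linear equalities and inequalities. Agent $v$ controls $\mathbf z_v=(z_v^1,\dots,z_v^T)$ and has cost
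$$
\varphi_v(\mathbf z)=\sum_{t=1}^T f_v(z^t)+\tfrac12\mathbf z_v^\top Q_v\mathbf z_v+q_v^\top\mathbf z_v .
$$
The instance therefore has no control over how the costs are coupled. We write $\Phi=(\nabla_{\mathbf z_v}\varphi_v)_v$, and $\mu$ for the largest absolute entry of the $Q_v$ and $q_v$. A constraint is *private* if it involves one agent only, and *shared* otherwise.

**Definition 1.** A point $\mathbf z\in K$ is an *$\varepsilon$-GNE* if $\varphi_v(\mathbf z)\le\varphi_v(\mathbf x_v,\mathbf z_{-v})+\varepsilon$ for all $v$ and all $(\mathbf x_v,\mathbf z_{-v})\in K$.

### C. Variational GNE (v-GNE)

**Definition 2.** A point $\mathbf z\in K$ is an *$\varepsilon$-v-GNE* if $\Phi(\mathbf z)^\top(\mathbf z-\mathbf x)\le\varepsilon$ for all $\mathbf x\in K$.

By convexity, an $\varepsilon$-v-GNE is an $\varepsilon$-GNE. Exact v-GNEs exist, and they are the GNEs at which all agents can use the same multipliers for the shared constraints [2], [3]. We study three problems:

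- $\mathsf{VGNE}(\Gamma)$: find an $\varepsilon$-v-GNE.
- $\mathsf{GNE}_{\le}(\Gamma)$: find an $\varepsilon$-GNE.
- $\mathsf{GNE}_{=}(\Gamma)$: find an $\varepsilon$-GNE when all shared constraints are equalities, as in [1].

### D. Classes of Stage Games

The cost-function graph has an edge $u\to v$ when $J_{vu}\not\equiv0$. A *component* is a strongly connected component of this graph. For a set $S$ of agents and weights $r$, let $J_S^r(z)$ be the matrix with blocks $r_vJ_{vu}(z)$, where $v,u\in S$.

**Definition 3.** A component $S$ is

- *weighted monotone* if, for some $r>0$, $J_S^r(z)\succeq0$ for all $z\in Z$;
- *weighted potential* if, for some $r>0$, $J^r_S(z)$ is symmetric for all $z\in Z$;
- *adversarial potential* if, for some $r$ with nonzero entries, $J_S^r(z)$ is symmetric and $J^r_{S^-}(z)\preceq0$ for all $z\in Z$. Here $S^\pm=\{v\in S:\pm r_v>0\}$.

The first is the non-strict form of Rosen's condition [2], and the second is from [19]. In the third, $S^+$ minimizes a function that $S^-$ maximizes, and this function is jointly concave in the decisions of $S^-$; compare [20]. Taking $S^-=\emptyset$ shows that the third class contains the second.

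### E. Known Results

Given a matrix $G$, a vector $g$ and a polytope $X$, call $x\in X$ *$\delta$-stable for $(G,g,X)$* if
$$
\tau\,(Gx+g)_i\ge-\delta\qquad\text{whenever }x+\tau e_i\in X .
$$
We use the following results.

**(R1)** [21], [22]. Let $\Psi$ be a vector field on a rational polytope $P$, of norm at most $\beta$ and computable in polynomial time. In time polynomial in the input length and $\log(\beta/\varepsilon)$, one can find points $y^i\in P$ and convex weights $\theta_i$ with $\sum_i\theta_i\Psi(y^i)^\top(y^i-x)\le\varepsilon$ for all $x\in P$.

**(R2)** [23], [24]. Let $\psi(x,y)$ be concave in $y$ on a product $X\times Y$ of rational polytopes, with a gradient computable in polynomial time. Let $\beta$ bound the diameters, the gradient and its Lipschitz constant. In time polynomial in the input length, $\beta$ and $1/\varepsilon$, one can find $(x,y)\in X\times Y$ such that $\nabla_x\psi^\top(x-x')\le\varepsilon$ and $\nabla_y\psi^\top(y'-y)\le\varepsilon$ for all $(x',y')\in X\times Y$. The set $Y$ may be a single point.

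**(R3)** Consider finding a $\sigma$-stable point for $(G,g,[0,1]^m)$, where $G$ and $g$ have entries in $[-1,1]$. This problem is

- (a) PPAD-hard for a constant $\sigma>0$ [9];
- (b) CLS-hard for symmetric $G$, with $\sigma$ given in binary [12];
- (c) PPAD-hard for polynomially bounded $1/\sigma$ and $G=\begin{pmatrix}H&B^\top\\-B&H'\end{pmatrix}$ with $H,H'$ symmetric [10, Theorem 4.1]; see also [11].

## III. Proposed Classification

We call a problem

- *easy* if it is solvable in time polynomial in the input length and $\log(1/\varepsilon)$;
- *intermediate* if it is CLS-hard, but solvable in time polynomial in the input length, $\mu$ and $1/\varepsilon$;
- *hard* if it is PPAD-hard even when $\mu$ and $1/\varepsilon$ are polynomially bounded.

**Theorem 1.** *For every stage game satisfying Assumption 1, the three problems have the following complexity.*

| Problem | Easy if | Otherwise intermediate if | Otherwise |
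|---|---|---|---|
| $\mathsf{VGNE}(\Gamma)$ | $J\succeq0$ on $Z$ | $J$ is symmetric on $Z$ | hard |
| $\mathsf{GNE}_\le(\Gamma)$ | every component is weighted monotone | every component is weighted monotone or weighted potential | hard |
| $\mathsf{GNE}_=(\Gamma)$ | every component is weighted monotone | every component is weighted monotone or adversarial potential | hard |

*In the lower bounds, the shared constraints are only equalities in the first row, only two-variable inequalities in the second, and absent in the third. If $J_{vv}\not\equiv0$ for every $v$, all lower bounds hold with every $Q_v=0$.*

In particular, the third row also classifies ordinary Nash equilibria under private constraints. Section III-A proves the upper bounds, and Sections III-B to III-D prove the lower bounds.

### A. Algorithm and Upper Bounds

Order the components $S_1,\dots,S_k$ so that every edge between components points to the later one. Later agents do not affect the gradients of earlier agents, but they do affect their feasible sets. Algorithm 1 therefore lets each component treat all later decisions as free variables.

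---

**Algorithm 1: Equilibrium by Priority**

1. For $\mathsf{GNE}_=$ only: compute $\mathbf z^0\in K$. Replace each shared equality $\sum_v a_v^\top\mathbf z_v=c$ by the private equalities $a_v^\top\mathbf z_v=a_v^\top\mathbf z^0_v$.
2. Let $K_1$ be the resulting feasible set.
3. For $j=1,\dots,k$, find $\mathbf y\in K_j$ such that, for every $v\in S_j$,
$$
\Phi_v(\mathbf y)^\top(\mathbf y_v-\mathbf x_v)\le\varepsilon\quad\text{for all }\mathbf x\in K_j\text{ that agree with }\mathbf y\text{ on }S_j\setminus\{v\}, \tag{1}
$$
and set $K_{j+1}=\{\mathbf x\in K_j:\mathbf x_{S_j}=\mathbf y_{S_j}\}$.
4. Output the unique point $\mathbf z$ of $K_{k+1}$.

---

**Lemma 1.** *The output is an $\varepsilon$-GNE.*

*Proof.* A unilateral deviation preserves a shared equality exactly when it preserves $a_v^\top\mathbf z_v$. Hence line 1 removes no unilateral deviation from a point of $K_1$.

Let $v\in S_j$, and let $\mathbf y$ be the point found in round $j$. Since $\Phi_v$ depends only on $S_1,\dots,S_j$, we have $\Phi_v(\mathbf z)=\Phi_v(\mathbf y)$. Every feasible deviation of $v$ from $\mathbf z$ lies in $K_j$ and agrees with $\mathbf y$ on $S_j\setminus\{v\}$. By (1) and convexity, it gains at most $\varepsilon$. ∎

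**Lemma 2.** *If $S_j$ is weighted monotone, round $j$ takes time polynomial in the input length and $\log(1/\varepsilon)$. It takes time polynomial in the input length, $\mu$ and $1/\varepsilon$ if $S_j$ is weighted potential, or if $S_j$ is adversarial potential and line 1 was applied.*

*Proof.* Let $r$ be as in Definition 3. Put $\Psi_v=r_v\Phi_v$ for $v\in S_j$, and $\Psi_v=0$ otherwise. On $K_j$, this field depends only on $\mathbf z_{S_j}$. Its Jacobian in these variables is $\bigoplus_tJ^r_{S_j}(z^t)$ plus the blocks $r_vQ_v$. When $r>0$, condition (1) follows from
$$
\Psi(\mathbf y)^\top(\mathbf y-\mathbf x)\le\varepsilon\min_v r_v\qquad\text{for all }\mathbf x\in K_j. \tag{2}
$$

*Weighted monotone case.* Here $\Psi$ is monotone on $K_j$. The admissible weights form a semialgebraic set defined over $\mathbb Q$. We may therefore fix algebraic weights, whose digits can be computed in polynomial time.

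Let $\tau\in(0,1)$. Apply (R1) with a sufficiently accurate rational approximation of $r$, so that its conclusion holds for $\Psi$ with error $\tau^2$. By monotonicity, $\mathbf y=\sum_i\theta_i\mathbf y^i$ satisfies $\Psi(\mathbf x)^\top(\mathbf y-\mathbf x)\le\tau^2$ for all $\mathbf x\in K_j$. Using this at the point $\mathbf y+\tau(\mathbf x-\mathbf y)$ gives
$$
\Psi(\mathbf y)^\top(\mathbf y-\mathbf x)\le\tau\,\big(1+\ell\operatorname{diam}(K)^2\big),
$$
where $\ell$ is a Lipschitz constant of $\Psi$. A value of $\tau$ with polynomially many bits yields (2).

*Potential cases.* Symmetry forces $r_v/r_u$ to be rational along every edge, so we may take $r$ rational. It also makes $\Psi$ the gradient of a polynomial $\psi(\mathbf z_{S_j})$. If $r>0$, then (R2) with $X=K_j$ and $Y$ a point gives (2).

In the adversarial case, $\psi$ is concave in the decisions of $S_j^-$. After line 1, $K_j$ is a product over agents. Apply (R2) to the factors of $S_j^+$ and $S_j^-$ with accuracy $\varepsilon\min_v|r_v|$. Varying one agent at a time gives (1). ∎

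Since $k\le N$ is constant, Lemmas 1 and 2 prove the upper bounds in the last two rows of Theorem 1. For the first row, use the proof of (2) with $\Psi=\Phi$ on $K$.

### B. Gadgets

We now describe which linear interactions can be built from $\Gamma$. Every index of every matrix below has an *owner*, who is one of the agents.

The *base matrices* are $J(p)$ and $J(p)+I$, for rational points $p$ in the interior of $Z$. Each coordinate is owned by the agent who controls it. If $J_{vv}\not\equiv0$ for all $v$, we omit the matrices $J(p)+I$.

**Definition 4.** A *gadget* is a matrix obtained from base matrices by finitely many of the following operations.

- *Direct sum.*
- *Substitution* $W\mapsto C^\top WC$. Here $C$ is rational and *respects owners*: $C_{ij}\ne0$ only if the old index $i$ and the new index $j$ have the same owner.
- *Pivot.* If $W_{jj}>0$, delete index $j$ and replace each $W_{ab}$ by $W_{ab}-W_{aj}W_{jb}/W_{jj}$.

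These operations will correspond to using more periods, imposing private equalities, and letting an auxiliary variable reach equilibrium.

Gadgets are closed under taking principal submatrices, padding with zeros, and adding matrices with the same owners. They are also closed under positive rational multiples, since $a/b=ab\,(1/b)^2$. Every agent owns a positive diagonal entry of some base matrix. Hence $[1]$ is a gadget for every owner, and any diagonal entry of a gadget can be increased by any positive rational.

Call agent $u$ an *amplifier* if $[-1]$, owned by $u$, is a gadget. Diagonal entries owned by an amplifier can be set to any rational value.

**Lemma 3.** *(a) If a gadget has a negative principal minor, then some owner of an index of that minor is an amplifier. (b) A component that is not weighted monotone contains an amplifier.*

*Proof.* We use the expansion
$$
\det\big(W+\operatorname{diag}(a)\big)=\sum_{\mathcal I}\det(W_{\mathcal I\mathcal I})\prod_{i\notin\mathcal I}a_i. \tag{3}
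$$

(a) Within the given minor, choose a smallest principal submatrix $W$ with $\det W<0$. By (3), for small rational $\eta>0$, the gadget $W+\eta I$ has positive proper principal minors and a negative determinant. Pivot on all indices but the last. Each pivot is a ratio of consecutive leading minors, so it is positive. The remaining entry is negative, and we rescale it to $-1$.

(b) Let $S$ be the component and $J_S$ the corresponding principal block of $J$. Consider the convex cone in $\mathbb R^S$ generated by the vectors
$$
a(z,\xi)=\big(\xi_v^\top(J_S(z)\xi)_v\big)_{v\in S},\qquad z\in Z,\ \xi\text{ arbitrary}.
$$
Suppose it misses the open negative orthant. Separation gives a nonzero $r\ge0$ with $J_S^r\succeq0$ on $Z$. If $r_u=0<r_v$, then $\xi_v^\top(J_{vv}\xi_v+J_{vu}\xi_u)\ge0$ for all $\xi_u,\xi_v$, which forces $J_{vu}\equiv0$. So no edge leads from an agent of zero weight to an agent of positive weight. Strong connectivity gives $r>0$, contrary to the hypothesis.

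Hence some finite sum $\sum_t a(p^t,\xi^t)$ is negative in every coordinate. By continuity, we may take all $p^t,\xi^t$ rational and all $p^t$ interior. The matrix
$$
W_{vu}=\sum_t(\xi^t_v)^\top J_{vu}(p^t)\,\xi_u^t\qquad(v,u\in S)
$$
is a gadget, with index $v$ owned by $v$, and $W\mathbf 1<0$. The matrix $W+\operatorname{diag}(-W\mathbf 1)$ annihilates $\mathbf 1$, so it is singular. By (3), some principal minor of $W$ is negative. Now apply (a). ∎

Next we compare the two directions of influence between agents. Let $V_{vw}\subseteq\mathbb Q^2$ be the set of pairs $(W_{12},W_{21})$ over all $2\times2$ gadgets with owners $(v,w)$. We allow $v=w$.

**Lemma 4.** *Let $S$ be a component and $u\in S$. For all $v,w\in S$, the set $V_{vw}$ is a linear subspace containing a pair with both entries nonzero. Moreover, one of the following holds.*

- *(a) $V_{uu}=\mathbb Q^2$.*
- *(b) There is $r\in\mathbb Q^S$, with nonzero entries and $r_u=1$, such that $r_vb=r_wc$ for all $v,w\in S$ and $(b,c)\in V_{vw}$. In this case $J^r_S$ is symmetric on $Z$.*

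*Proof.* Adding gadgets and rescaling one index show that $V_{vw}$ is a subspace. Exchanging the two entries maps $V_{vw}$ onto $V_{wv}$. We claim that
$$
(b,c)\in V_{vw},\quad(b',c')\in V_{ww'}\quad\Longrightarrow\quad(bb',cc')\in V_{vw'}. \tag{4}
$$
Indeed, take the direct sum of the two gadgets and identify the second index of the first with the first index of the second. Raise this diagonal entry to some $\pi>0$ and pivot on it. The resulting pair is $-(bb',cc')/\pi$.

If $i\neq j$ are coordinates of $v$ and $w$, then $(J_{ij}(p),J_{ji}(p))\in V_{vw}$ for every rational interior $p$. An edge $w\to v$ therefore gives a pair with nonzero first entry. By (4), so does a path from $w$ to $v$. A path in the other direction gives a pair with nonzero second entry, and a suitable linear combination has both entries nonzero. For $v=w$, substituting $C=(1\ \ 1)$ into $[1]$ gives $(1,1)\in V_{vv}$.

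Suppose (a) fails. Then $V_{uu}$ is spanned by $(1,1)$. By (4), multiplication by a pair of $V_{wu}$ with nonzero entries maps $V_{uw}$ injectively into $V_{uu}$. So $V_{uw}$ is a line, spanned by some $(r_w,1)$ with $r_w\ne0$, and $r_u=1$.

For $(b,c)\in V_{vw}$, (4) gives $(r_vb,c)\in V_{uw}$, that is, $r_vb=r_wc$. In particular $r_vJ_{ij}(p)=r_wJ_{ji}(p)$ at rational interior points, and hence on all of $Z$. ∎

### C. From Gadgets to Instances

The next lemma realizes sums of gadgets as GNEPs. The point needing care is that auxiliary variables must be bounded, and their bounds must not create unwanted equilibria.

**Lemma 5.** *Fix a finite list of gadgets. Suppose we are given*
$$
G=\sum_{l=1}^LC_l^\top G_lC_l\in\mathbb Q^{m\times m}, \tag{5}
$$
*where each $G_l$ is on the list and each $C_l$ respects owners. Suppose we are also given $g\in\mathbb Q^m$, a nonempty polytope $X\subseteq[0,1]^m$, and $\delta>0$. Let the integer $\Lambda\ge2$ bound $m$, $L$, $1/\delta$ and the absolute entries of $g$ and all $C_l$.*

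*Then one can construct in polynomial time an instance with $\mu=O(1)$ and $1/\varepsilon\le\Lambda^{O(1)}$, such that every $\varepsilon$-GNE yields, by an explicit affine map, a $\delta$-stable point for $(G,g,X)$. Its shared constraints are the constraints of $X$ that involve several owners, with each variable shifted and rescaled. If the base matrices $J(p)+I$ are omitted, then all $Q_v=0$.*

*Proof.* **Step 1: undoing the pivots.** A pivot commutes with direct sums and with substitutions on the remaining indices. So each $G_l$ arises from a pivot-free gadget $\widehat G_l$ by pivoting successively on some *internal* indices.

Give the $l$-th term its own internal variables $y^l$. Put $\omega=(x,y^1,\dots,y^L)$ and define $\widehat C_l$ by $\widehat C_l\omega=(C_lx,y^l)$. Then
$$
W:=\sum_l\widehat C_l^\top\widehat G_l\widehat C_l=C^\top(M^1\oplus\dots\oplus M^{T_0})\,C .
$$
Here $T_0=O(L)$, the $M^t$ come from a fixed finite set of base matrices, and $C$ respects owners and has entries $O(\Lambda)$. Let $\hat g=(g,0)$.

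**Step 2: bounding the internal variables.** Fix $l$ and write $y=y^l$ and $\xi=C_lx$, so that $\|\xi\|_\infty\le\Lambda^2$. Number the internal indices in pivot order. Let $h_j$ be the entry of $W\omega$ at internal index $j$. Gaussian elimination gives
$$
h_j+\sum_{i<j}\alpha_{ji}h_i=\pi_jy_j+\sum_{i>j}\beta_{ji}y_i+\gamma_j^\top\xi, \tag{6}
$$
with constant coefficients and pivots $\pi_j>0$. It also shows that the non-internal part of $\widehat G_l(\xi,y)$ equals $G_l\xi$ plus a fixed linear function of $h$.

Starting from the last index, choose integers $1\le R_j=O(\Lambda^2)$ with
$$
\pi_j(R_j-1)\ge\sum_{i>j}|\beta_{ji}|R_i+\|\gamma_j\|_1\Lambda^2 .
$$
Let $\Omega$ be the product of $X$ and all the intervals $[-R_j,R_j]$, over all $l$.

Suppose $\omega$ is $\delta'$-stable for $(W,\hat g,\Omega)$. If $h_j>\delta'$, then decreasing $y_j$ by $1$ must be infeasible, so $y_j<-(R_j-1)$. The right side of (6) is then negative, and $h_j\le\sum_{i<j}|\alpha_{ji}||h_i|$. The case $h_j<-\delta'$ is symmetric. By induction on $j$, all $|h_j|=O(\delta')$.

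Consequently, the $x$-part of $W\omega$ differs from $Gx$ by at most $\Lambda^{O(1)}\delta'$. Thus $x$ is $\Lambda^{O(1)}\delta'$-stable for $(G,g,X)$.

**Step 3: the instance.** For $t\le T_0$, let $p^t$ be the base point of $M^t$. If $M^t=J(p^t)+I$, add $\frac12\|z_v^t\|^2$ to the cost of every agent $v$. This defines the $Q_v$.

Add one further period for each index $j$ of $\omega$, with a fixed rational interior base point. Let $E$ be the $0/1$ matrix that places $\omega_j$ in the first coordinate of its owner in that period. Extend $C$ by zero rows on the new periods, so that $C^\top E=0$ and $E^\top E=I$. Let $\mathbf p$ stack all base points.

For a large integer constant $c$, put
$$
\eta=\Lambda^{-c},\qquad C_\eta=C+\eta E,\qquad \mathbf z(\omega)=\mathbf p+\eta^2C_\eta\omega,\qquad K=\mathbf z(\Omega),\qquad\varepsilon=\eta^8 .
$$
Choose the $q_v$ so that $\Phi(\mathbf p)=\eta E\hat g$. Then $\mu=O(1)$. The base points are interior and come from a fixed finite set, so $K\subseteq Z^T$ for large $c$.

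In the period added for $j$, the owner's first coordinate is a constant plus $\eta^3\omega_j$. We can therefore read $\omega_j$ from that coordinate and write $K$ explicitly by the conditions $\omega\in\Omega$ and $\mathbf z=\mathbf z(\omega)$. The latter equalities are private because $C_\eta$ respects owners. This gives the stated shared constraints.

**Step 4: equilibria.** The Jacobian of $\Phi$ at $\mathbf p$ is block diagonal over periods, with blocks $M^t$ for $t\le T_0$. Taylor's theorem gives, uniformly on $\Omega$,
$$
C_\eta^\top\Phi(\mathbf z(\omega))=\eta^2\big[W\omega+\hat g+O(\eta^2\Lambda^{O(1)})\big]. \tag{7}
$$
The hidden constants do not depend on $c$. If $v$ owns $j$, the derivative of $\varphi_v(\mathbf z(\omega))$ in $\omega_j$ is $\eta^2$ times entry $j$ of (7).

Let $\mathbf z(\omega)$ be an $\varepsilon$-GNE and let $\omega+\tau e_j\in\Omega$. Then $|\tau|=O(\Lambda^2)$, and $\mathbf z(\omega+\eta^2\tau e_j)$ is a feasible unilateral deviation of the owner of $j$. Integrating the derivative along this deviation gives
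$$
\eta^6\big[\tau(W\omega+\hat g)_j+O(\eta^2\Lambda^{O(1)})\big]\ge-\eta^8 .
$$
So $\omega$ is $\eta^2\Lambda^{O(1)}$-stable. For large $c$, Step 2 shows that $x$ is $\delta$-stable. ∎

**Lemma 6.** *Declare agent 1 the owner of every index, so that substitutions are unrestricted. Then Lemma 5 holds with $\varepsilon$-v-GNEs in place of $\varepsilon$-GNEs, except that the shared constraints are now equalities.*

*Proof.* Use the same construction. The conditions $\omega\in\Omega$ are private to agent 1, while the equalities $\mathbf z=\mathbf z(\omega)$ may be shared. Only Step 4 changes. Definition 2 with $\mathbf x=\mathbf z(\omega+\tau e_j)$ gives $\eta^2\tau\,(C_\eta^\top\Phi)_j\ge-\eta^8$. By (7), $\omega$ is again $\eta^2\Lambda^{O(1)}$-stable. ∎

### D. Lower Bounds

We now complete the proof of Theorem 1. Let $S$ be a component that is not weighted monotone. By Lemma 3, it contains an amplifier $u$.

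**1) CLS-hardness.** Since $(1,1)\in V_{uu}$, the matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is a gadget with owners $(u,u)$. For a symmetric matrix $H$, apply the substitutions $x\mapsto(x_i,\frac12H_{ij}x_j)$ and sum over all $i,j$. This writes $H$ in the form (5), with all indices owned by $u$.

By Lemma 5 and (R3b), both $\mathsf{GNE}_=$ and $\mathsf{GNE}_\le$ are CLS-hard without shared constraints. For PPAD-hardness, we apply Lemma 4 to $S$ and $u$.

**2) Alternative (a) of Lemma 4.** Here $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ is a gadget with owners $(u,u)$. The substitutions $x\mapsto(x_i,G_{ij}x_j)$ write an arbitrary $G$ in the form (5). By Lemma 5 and (R3a), both problems are hard without shared constraints.

**3) Alternative (b), when $S$ is not weighted potential.** We show that $\mathsf{GNE}_\le$ is hard. Since $J^r_S$ is symmetric, some $r_w$ is negative. By Lemma 4, there is a gadget
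$$
\begin{pmatrix}0&\kappa\\-1&d\end{pmatrix}\quad\text{with owners }(u,w), \tag{8}
$$
for some rational constants $\kappa>0$ and $d$. Apply the substitutions $(x,y)\mapsto((Bx)_i,y_i)$, sum over $i$, and add a symmetric matrix as in part 1. For any $B$ and any symmetric $H$, this writes
$$
\widetilde G=\begin{pmatrix}\kappa H&\kappa B^\top\\-B&dI\end{pmatrix}
$$
in the form (5), with $x$ owned by $u$ and $y$ owned by $w$.

Following the imitation idea of [9], we now make both agents push in the same direction. Given $(G,g,\sigma)$ from (R3a), choose
$$
B=dI-G,\qquad H=G+G^\top-dI,\qquad\tilde g=(\kappa g,g),
$$
$$
X=\{(x,y)\in[0,1]^{2m}:\|x-y\|_\infty\le\Delta\},\qquad\Delta=\frac{\sigma}{2(|d|+m+1)} .
$$
With $s=Gx+g$, we have
$$
\widetilde G\binom xy+\tilde g=\binom{\kappa\,[\,s+B^\top(y-x)\,]}{s+d\,(y-x)}. \tag{9}
$$
On $X$, the entries of $B^\top(y-x)$ and $d(y-x)$ are at most $\sigma/2$ in absolute value.

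Let $(x,y)$ be $\delta$-stable for $(\widetilde G,\tilde g,X)$, where $\delta=\min\{1,\kappa\}\,\sigma\Delta/2$. Suppose $s_ix_i>\sigma$. Then $s_i>\sigma$, and $x_i>\sigma/(m+1)>\Delta$. The larger of $x_i$ and $y_i$ can be decreased by $\Delta$ within $X$. Its entry in (9) exceeds $\min\{1,\kappa\}\sigma/2$, which contradicts stability.

Similarly, $-s_i(1-x_i)>\sigma$ is impossible, because the smaller of $x_i$ and $y_i$ could be increased by $\Delta$. Hence $x$ is $\sigma$-stable for $(G,g,[0,1]^m)$. By Lemma 5, $\mathsf{GNE}_\le$ is hard, using only two-variable shared inequalities.

**4) Alternative (b), when $S$ is not adversarial potential.** We show that $\mathsf{GNE}_=$ is hard. Neither $r$ nor $-r$ satisfies the third condition of Definition 3. So each of the symmetric matrices $J^{|r|}_{S^+}$ and $J^{|r|}_{S^-}$ fails to be positive semidefinite at some rational interior point. At that point it has a negative principal minor.

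Positive row scaling preserves the signs of principal minors. Lemma 3(a) therefore gives amplifiers $u'\in S^+$ and $w'\in S^-$. By Lemma 4, the gadget (8) is available with owners $(u',w')$, and now we can take $d=0$.

As in parts 1 and 3, every matrix
$$
\begin{pmatrix}\kappa H&\kappa B^\top\\-B&H'\end{pmatrix},\qquad H,H'\text{ symmetric},
$$
has the form (5). This is the matrix of (R3c) with its first block row multiplied by $\kappa$. Scale the first block of $g$ in the same way. Lemma 5, applied on the cube with $\delta=\min\{1,\kappa\}\sigma$, gives hardness without shared constraints.

Parts 1–3 prove the second row of Theorem 1. Parts 1, 2 and 4 prove the third.

**5) Variational equilibria.** Let agent 1 own every index, as in Lemma 6. If $J\succeq0$ fails on $Z$, then $\xi^\top J(p)\xi<0$ for some rational $\xi$ and rational interior $p$. So agent 1 is an amplifier, and the argument of part 1 gives CLS-hardness.

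If $J$ is also not symmetric on $Z$, then some pair $(J_{ij}(p'),J_{ji}(p'))$ and the pair $(1,1)$ span $\mathbb Q^2$. The argument of part 2 then shows that $\mathsf{VGNE}$ is hard. This completes the proof of Theorem 1. ∎

**Remark 1.** The lower bounds concern total computation, so they apply to distributed algorithms over any communication graph. For the upper bounds, we do not claim that Algorithm 1 is fully distributed. It accesses the costs only through gradients and exchanges no multipliers, but it assumes that the constraints and weights are known.

## IV. Multi-Robot Placement Problem

In the model of [1], robot $v$ has a position $z_v\in\mathbb R^2$, an anchor $A_v$, and cost
$$
f_v(z)=\|z_v-A_v\|^2+\rho_v\sum_u w_{vu}\|z_v-z_u\|^2 .
$$
Here $w_{vu}=w_{uv}$ counts the tasks that $u$ and $v$ have in common, and $\rho_v$ is a private parameter. We take rational data and a box as the workspace. An instance is then a planning problem over $T$ periods. The linear terms $q_v$ move the anchors over time. The constraints may be any linear relations between positions, not only the centroid constraints of [1].

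Let $\mathcal L$ be the Laplacian of the weights $w_{vu}$. Then
$$
J=2\big(I+\operatorname{diag}(\rho)\mathcal L\big)\otimes I_2 .
$$

**Corollary 1.** *If all $\rho_v>0$, then $\mathsf{GNE}_\le$ is easy. For two robots with one common task, $\mathsf{VGNE}$ is easy if*
$$
(\rho_1-\rho_2)^2\le4(1+\rho_1+\rho_2), \tag{10}
$$
*and hard otherwise, even when $Q_v=0$ and all shared constraints are equalities.*

*Proof.* The weights $r_v=1/\rho_v$ turn $J$ into $2(\operatorname{diag}(r)+\mathcal L)\otimes I_2$, which is positive definite. For two robots, $J\succeq0$ is equivalent to $4(1+\rho_1)(1+\rho_2)\ge(\rho_1+\rho_2)^2$, which is (10). If (10) fails, then $\rho_1\ne\rho_2$, so $J$ is not symmetric. Apply Theorem 1. ∎

For example, take $\rho=(1,10)$. A GNE can be found in polynomial time, but finding one with equal multipliers is PPAD-hard. The proof also shows how to use the algorithm of [1] in this regime. Each robot divides its cost by its own $\rho_v$. This leaves the GNEs unchanged and makes the game strongly monotone.

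The same model separates equalities from inequalities if some robots prefer to keep their distance.

**Corollary 2.** *Consider three robots on a path, with unit weights and $\rho=(-\frac25,-\frac25,1)$. Then $\mathsf{GNE}_=$ is intermediate and $\mathsf{GNE}_\le$ is hard.*

*Proof.* We have
$$
J=2\begin{pmatrix}3/5&2/5&0\\2/5&1/5&2/5\\0&-1&2\end{pmatrix}\otimes I_2 .
$$
Each cost is strongly convex in the robot's own position, and there is one component. The leading $2\times2$ minor of the displayed $3\times3$ matrix is negative, so the game is not weighted monotone. Its $(2,3)$ and $(3,2)$ entries have opposite signs, so the game is not weighted potential. The weights $r=(5,5,-2)$ show that it is adversarial potential. Apply Theorem 1. ∎

## V. Conclusion

We classified the complexity of GNEs and v-GNEs under linear constraints for every convex polynomial stage game. Consensus on multipliers is affordable only in monotone games and exact potential games. Without consensus, each agent's cost may be rescaled and the components may be solved in order of priority. Under shared equalities, one further class becomes efficiently approximable, the adversarial potential games. Every other game is PPAD-hard.

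The lower bounds are worst-case statements and use constraints that link different periods. It remains open how the classification changes for restricted constraint families, such as nonnegative capacity constraints. It is also open whether the upper bounds can be attained when each agent knows only its own constraints.
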